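# The safeguard in a self-adaptive stepsize decides norm convergence for symmetric split variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stepsizes of the multi-inertial proximal method of Kesornprom et al. contain a safeguard $d_k>0$ that prevents division by zero. We show that its rate of decay decides whether the method converges in norm. We consider symmetric problems, in which the first operator is the subdifferential of an even convex function and the second is the normal cone of a symmetric convex set. Let $d_k$ be of order $k^{-p}$, and let the resolvent parameter and the relaxation parameter $\mu\in(0,2)$ be constant. Then the method converges in norm for all symmetric problems and all summable inertial parameters if and only if $p\le1$. For symmetric split feasibility problems, and without inertia, the exact condition is that $p\le1$ or $\mu<1$.

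**Keywords:** Split variational inclusion problem, self-adaptive stepsize, multi-inertial extrapolation, norm convergence, symmetric convex sets.

**2020 MSC:** 47H05, 47J25, 65K10, 90C25.

## 1. Introduction

Let $\mathcal F:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $\mathcal G_1,\mathcal G_2$ be maximal monotone operators on $\mathcal H_1,\mathcal H_2$. The split variational inclusion problem (SVIP) asks for $u^*$ with $0\in\mathcal G_1(u^*)$ and $0\in\mathcal G_2(\mathcal Fu^*)$. Its solution set is denoted by $\Psi$. With $\mathcal J_\alpha^{\mathcal G}=(I+\alpha\mathcal G)^{-1}$, the method of Byrne, Censor, Gibali and Reich [6] is

$$u_{k+1}=\mathcal J_\alpha^{\mathcal G_1}\big(u_k-\lambda\mathcal F^*(I-\mathcal J_\alpha^{\mathcal G_2})\mathcal Fu_k\big),\qquad 0<\lambda<2/\|\mathcal F\|^2. \tag{1.1}$$

It converges weakly when $\Psi\ne\emptyset$, and Hundal's example [9] shows that norm convergence can fail. If both operators are odd, however, it converges in norm [6, Theorem 4.3], by a theorem of Baillon, Bruck and Reich [1].

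For split feasibility problems, López et al. [13] replaced $\lambda$ by a self-adaptive stepsize that does not require $\|\mathcal F\|$. Kesornprom et al. [10] combined such a stepsize with multi-inertial extrapolation and a second forward step (Algorithm 3.1 below). Their denominators contain a safeguard $d_k\in(0,1)$. Their weak convergence theorem asks only that $d_k\to0$, at any rate.

In this paper we ask whether that method keeps the norm convergence of (1.1) on symmetric problems, and whether the choice of $d_k$ matters. For $d_k$ of order $k^{-p}$ and constant $\alpha$ and $\mu$, the answer is as follows. "Yes" means norm convergence on every problem of the class, from all starting points.

| Class of problems | $p\le1$ | $p>1$, $\mu<1$ | $p>1$, $\mu\ge1$ |
|---|---|---|---|
| $\mathcal G_1=\partial g$ with $g$ even, $\mathcal G_2=\mathcal N_{\mathcal Q}$ with $\mathcal Q=-\mathcal Q$ | yes | no | no |
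| Split feasibility with symmetric sets | yes | yes | no |

The results for $p\le1$ allow arbitrary summable inertial parameters. The remaining positive result assumes that there is no inertia, or that it satisfies a bound that can be checked during the iteration. The counterexamples use no inertia, and they exist for every prescribed sequence $d_k=O(k^{-p})$ with $p>1$. On each of them, (1.1) converges in norm.

The earlier norm convergence results that we know do not decide this question. The theorem in [1] concerns a fixed nonexpansive map. Bartz, Bauschke and Gao [2] recently extended its linear case to variable relaxation parameters, but the stepsizes here can be unbounded. Cegielski, Reich and Zalas [7] obtain norm convergence of CQ-type methods under regularity assumptions, which we do not make. Symmetry conditions for remote projections are studied in [4].

Our positive results use Bruck's idea [5] of testing a subgradient inequality at the reflection of a later iterate. The counterexamples use a quantitative variant of the divergent products of projections of Paszkiewicz [14], Kopecká and Müller [11], and Kopecká and Paszkiewicz [12]. Those constructions choose freely which operator to apply next, whereas here a formula dictates every step. Lemma 3.4 removes this difficulty: it enlarges the problem so that the formula returns stepsizes chosen in advance.

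## 2. Preliminaries

We call the SVIP **symmetric** if both of the following hold:

- $\mathcal G_1=\partial g$, where $g:\mathcal H_1\to[0,\infty]$ is convex, lower semicontinuous and even, with $g(0)=0$;
- $\mathcal G_2=\mathcal N_{\mathcal Q}$ is the normal cone of a nonempty closed convex set $\mathcal Q=-\mathcal Q$.

We fix $\alpha>0$ and write

$$\mathcal J=(I+\alpha\partial g)^{-1},\qquad \psi(u)=\operatorname{dist}(\mathcal Fu,\mathcal Q),\qquad Bu=\mathcal F^*(I-\mathcal P_{\mathcal Q})\mathcal Fu=\tfrac12\nabla(\psi^2)(u).$$

Then $\|Bu\|\le\|\mathcal F\|\psi(u)$, and $\Psi=\{u:g(u)=\psi(u)=0\}$ contains $0$. For a positive sequence, $a_k=k^{c+o(1)}$ means that $\log a_k/\log k\to c$.

**Lemma 2.1.** *For a symmetric problem, all $x,y\in\mathcal H_1$, and $n\in\alpha\partial g(w)$,*

$$|\langle Bx,y\rangle|\le\langle Bx,x\rangle+\psi(x)\big(\psi(y)-\psi(x)\big), \tag{2.1}$$

$$|\langle n,y\rangle|\le\langle n,w\rangle+\alpha\big(g(y)-g(w)\big). \tag{2.2}$$

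*In particular, $\langle Bx,x\rangle\ge\psi(x)^2$ and $\langle n,w\rangle\ge\alpha g(w)$.*

*Proof.* Put $r=(I-\mathcal P_{\mathcal Q})\mathcal Fx$. Since $\pm\mathcal P_{\mathcal Q}\mathcal Fy\in\mathcal Q$, we have

$$|\langle r,\mathcal P_{\mathcal Q}\mathcal Fy\rangle|\le\langle r,\mathcal P_{\mathcal Q}\mathcal Fx\rangle=\langle Bx,x\rangle-\psi(x)^2.$$

Also $|\langle r,(I-\mathcal P_{\mathcal Q})\mathcal Fy\rangle|\le\psi(x)\psi(y)$, which gives (2.1). Inequality (2.2) is the subgradient inequality at $y$ and at $-y$. The last assertions follow by taking $y=0$. □

**Lemma 2.2.** *Let $X$ be a Hilbert space and $r\ge1$. There are a bounded linear operator $\mathcal F$ from $X$ to a Hilbert space and a symmetric closed convex set $\mathcal Q$ such that, for $\|v\|<2$,*

$$\psi(v)^2=\|v\|^{2r},\qquad Bv=r\|v\|^{2r-2}v.$$

*Proof.* For $r=1$ take $\mathcal F=I$ and $\mathcal Q=\{0\}$. For $r>1$, consider the finite measure $\nu=c\,s^{2r-3}ds$ on $(0,2)$. Let $\mathcal Fv\in L^2(\nu;X)$ be the constant function with value $v$, and let $\mathcal Q=\{h:\|h(s)\|\le s\text{ a.e.}\}$. Then

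$$\psi(v)^2=c\int_0^{\|v\|}(\|v\|-s)^2s^{2r-3}\,ds=\|v\|^{2r}$$

for a suitable $c>0$. Differentiation gives $B$. □

In the next lemma a vector is moved along consecutive quarter circles with little loss of norm, as in [11, 12, 14]. What we need beyond those constructions is the set of rates (2.3).

**Lemma 2.3.** *There are a separable Hilbert space $X$, positive self-adjoint operators $A,M$ with $A+M\le\frac12I$, numbers $\sigma_k\in(0,1)$ tending to $0$, and a sequence*

$$x_{k+1}=(I-A-\sigma_kM)x_k,\qquad \|x_1\|=1,$$

*that does not converge in norm and satisfies*

$$\sigma_k=k^{o(1)},\qquad A_k:=\langle Ax_k,x_k\rangle=k^{-1+o(1)},\qquad M_k:=\langle Mx_k,x_k\rangle=k^{-1+o(1)}. \tag{2.3}$$

*Proof.* **Step 1: the operators.** Let $n_0$ be large. Enumerate the pairs $(n,i)$, with $n\ge n_0$ and $1\le i\le n^2$, lexicographically by $j=1,2,\dots$. Let $X$ have the orthonormal basis $\{e_n\}_{n\ge n_0}\cup\{f_j\}_{j\ge1}$. Put $\phi_n=\pi/(2n^2)$, $\eta_n=2^{-n}$ and $v_0=e_{n_0}$. For $j=(n,i)$ put

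$$v_j=\cos(i\phi_n)e_n+\sin(i\phi_n)e_{n+1},\qquad v_j^\perp=\sin(i\phi_n)e_n-\cos(i\phi_n)e_{n+1}.$$

Then $v_{j-1}=\cos\phi_n\,v_j+\sin\phi_n\,v_j^\perp$.

Let $\vartheta_j=n^4+4ni$ for even $n$ and $\vartheta_j=10n^4+4ni$ for odd $n$. Set

$$a_j=2^{-n^5-\vartheta_j},\quad c_j=2^{-n^5+\vartheta_j},\quad \rho_j=\frac{a_j}{c_j},\quad T_j=\frac1{a_j\eta_n^4}\in\mathbb N,\quad \gamma_n=2^{-n^5-20n^4}.$$

Define $A$ and $M$ by

$$\langle Ax,x\rangle=\sum_ja_j\langle f_j,x\rangle^2+\sum_n\gamma_n\langle e_n,x\rangle^2,$$

$$\langle Mx,x\rangle=\sum_{j=(n,i)}c_j\langle f_j+\eta_nv_j^\perp,x\rangle^2+\sum_n\gamma_n\langle e_n,x\rangle^2.$$

For large $n_0$, the trace of $A+M$ is at most $\frac12$.

If $j'=(n',i')\ne j$ and $|n'-n|\le1$, then

$$\frac{\min\{a_{j'},\rho_jc_{j'}\}}{a_j}=2^{\,n^5-n'^5-|\vartheta_j-\vartheta_{j'}|}\le\eta_n^4. \tag{2.4}$$

Indeed, $|\vartheta_j-\vartheta_{j'}|\ge4n$ when $n'=n$. When $n'=n\pm1$, we have $|\vartheta_j-\vartheta_{j'}|=9n^4+O(n^3)$ and $|n^5-n'^5|=5n^4+O(n^3)$.

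Start from $x_1=v_0$ and divide the iterations into consecutive phases. Phase $j$ consists of $T_j$ iterations with $\sigma_k=\rho_j$. Write $H_j=A+\rho_jM$ and $W_j=(I-H_j)^{T_j}$.

**Step 2: phase $j$ almost annihilates $v_j^\perp$.** Since $h(1-h)^{2T}\le1/(2T)$ on $[0,1]$,

$$\langle H_jW_jx,W_jx\rangle\le\|x\|^2/(2T_j). \tag{2.5}$$

Since $\rho_jc_j=a_j$, we also have

$$\eta_n^2\langle v_j^\perp,x\rangle^2\le2\langle f_j,x\rangle^2+2\langle f_j+\eta_nv_j^\perp,x\rangle^2\le\frac2{a_j}\langle H_jx,x\rangle.$$

Applying this to $W_jx$ and using (2.5), we obtain $\|W_jv_j^\perp\|\le\eta_n$.

**Step 3: phase $j$ almost fixes $v_j$.** Put

$$\tilde v=v_j-\sum_{j':\ \rho_jc_{j'}>a_{j'}}\eta_{n'}\langle v_{j'}^\perp,v_j\rangle f_{j'}.$$

The product $\langle v_{j'}^\perp,v_j\rangle$ vanishes unless $j'\ne j$ and $|n'-n|\le1$. There are at most $4n^2$ such indices, and $\eta_{n'}\le2\eta_n$ for each of them. Hence $\|\tilde v-v_j\|\le4n\eta_n$. By (2.4),

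$$T_j\langle H_j\tilde v,\tilde v\rangle\le T_j\sum_{j'}\min\{a_{j'},\rho_jc_{j'}\}\,\eta_{n'}^2\langle v_{j'}^\perp,v_j\rangle^2+2\gamma_nT_j\le25n^2\eta_n^2.$$

Since $(1-(1-h)^t)^2\le\min\{1,th\}$ for $h\in[0,1]$ and integers $t\ge0$, it follows that

$$\|(I-H_j)^tv_j-v_j\|\le9n\eta_n\qquad(0\le t\le T_j). \tag{2.6}$$

**Step 4: divergence.** Steps 2 and 3 give $\|W_jv_{j-1}-v_j\|\le\phi_n^2/2+10n\eta_n$. For large $n_0$, these bounds sum over all $j$ to at most $\frac14$. Since $\|W_j\|\le1$, every phase $j$ starts within $\frac14$ of $v_{j-1}$. By (2.6), throughout phase $j$,

$$\|x_k-v_j\|\le\tfrac14+\phi_n+9n\eta_n\le\tfrac12,$$

so $\langle x_k,v_j\rangle\ge\frac12$. Since $v_j\rightharpoonup0$, the sequence $\{x_k\}$ cannot converge in norm.

**Step 5: the rates.** Let $k$ lie in phase $j\ge2$. From $\langle x_k,v_j\rangle\ge\frac12$ we get $A_k,M_k\ge\gamma_{n+1}/4$. The quantity $\langle H_jx_k,x_k\rangle$ does not increase during the phase, and $\rho_j(A+M)\le H_j\le A+M$ for every $j$. Thus (2.5), applied to phase $j-1$, gives

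$$A_k+M_k\le(\rho_j\rho_{j-1}T_{j-1})^{-1}.$$

Finally, $T_{j-1}\le k\le T_1+\dots+T_j$. Both of these bounds, and also $1/\gamma_{n+1}$, have the form $2^{n^5+O(n^4)}$. Moreover, $\rho_j=4^{-\vartheta_j}$ tends to $0$ and $\vartheta_j=O(n^4)$. This proves (2.3). □

## 3. Main results

We work under the following conditions.

(C1) The problem is symmetric, and the resolvent parameter $\alpha>0$ is constant.

(C2) $0<\underline\mu\le\mu_k\le\bar\mu<2$ and $d_k\in(0,1)$ for all $k$.

(C3) $\theta_{s,k}\ge0$ and $\sum_k\theta_{s,k}<\infty$ for $s=1,\dots,b$.

**Algorithm 3.1** ([10, Algorithm 3.1])**.** Given $u_{1-b},\dots,u_1\in\mathcal H_1$, compute

$$\begin{cases}z_k=u_k+\sum_{s=1}^b\theta_{s,k}(u_{k-s+1}-u_{k-s}),\\ w_k=\mathcal J(z_k-\lambda_kBz_k),\\ u_{k+1}=w_k-\beta_kBw_k,\end{cases} \tag{3.1}$$

where

$$\lambda_k=\frac{\mu_k\psi(z_k)^2}{\|Bz_k\|^2+d_k},\qquad \beta_k=\frac{\mu_k\psi(w_k)^2}{\|Bw_k\|^2+d_k}. \tag{3.2}$$

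Write $q_k=\lambda_kBz_k$, $q_k'=\beta_kBw_k$ and $n_k=z_k-q_k-w_k\in\alpha\partial g(w_k)$. Put

$$E_k=\langle q_k,z_k\rangle+\langle n_k,w_k\rangle+\langle q_k',w_k\rangle,$$

$$S(j,l)=\sum_{k=j}^l\big(|\langle q_k,w_l\rangle|+|\langle n_k,w_l\rangle|+|\langle q_k',w_l\rangle|\big).$$

By Lemma 2.1, the three terms of $E_k$ are nonnegative, and

$$E_k\ge\lambda_k\psi(z_k)^2+\alpha g(w_k)+\beta_k\psi(w_k)^2. \tag{3.3}$$

**Lemma 3.2.** *Assume (C1)–(C3). Let (3.1) hold with nonnegative stepsizes not exceeding the values in (3.2). Then:*

(i) *$\sum_kE_k<\infty$ and $\|w_k-u_k\|\to0$;*

(ii) *$\{u_k\}$ converges in norm if there is an infinite set $\mathcal L\subset\mathbb N$ with*

$$\lim_{j\to\infty}\ \limsup_{l\to\infty,\ l\in\mathcal L}S(j,l)=0.$$

*Proof.* We have $\|q_k\|^2\le\bar\mu\lambda_k\psi(z_k)^2\le\bar\mu\langle q_k,z_k\rangle$, and likewise $\|q_k'\|^2\le\bar\mu\langle q_k',w_k\rangle$. Expanding the squares gives

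$$\|u_{k+1}\|^2\le\|z_k\|^2-(2-\bar\mu)E_k-\|n_k\|^2. \tag{3.4}$$

Thus $R_k=\max_{j\le k}\|u_j\|$ satisfies $R_{k+1}\le(1+2\sum_s\theta_{s,k})R_k$. By (C3), $\{u_k\}$ is bounded and $\sum_k\|z_k-u_k\|<\infty$. Now (3.4) shows that $\lim\|u_k\|$ exists and that $\sum_k(E_k+\|n_k\|^2)<\infty$. Hence $q_k\to0$ and $n_k\to0$, which proves (i). In particular, $\lim\|w_k\|$ exists.

For $j<l$ we have

$$w_j-w_l=\sum_{k=j}^{l-1}q_k'+\sum_{k=j+1}^l(q_k+n_k+u_k-z_k).$$

Since $\|w_j-w_l\|^2=\|w_j\|^2-\|w_l\|^2-2\langle w_j-w_l,w_l\rangle$, this gives

$$\|w_j-w_l\|^2\le\|w_j\|^2-\|w_l\|^2+2S(j,l)+2\|w_l\|\sum_{k>j}\|z_k-u_k\|.$$

Under the hypothesis of (ii), we get $\lim_j\limsup_{l\in\mathcal L}\|w_j-w_l\|=0$. So $\{w_k\}$ is a Cauchy sequence, and (ii) follows from (i). □

**Theorem 3.3.** *Assume (C1)–(C3). Suppose that, for some $K\ge1$,*

$$d_l\le Kd_k\quad\text{whenever }k\le l,\qquad\text{and}\qquad\sum_{k=1}^\infty\sqrt{d_k/k}=\infty. \tag{3.5}$$

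*Then the sequence $\{u_k\}$ generated by Algorithm 3.1 converges in norm to a point of $\Psi$.*

*Proof.* The sequence $h_k=(k^{-1}\min_{j\le k}d_j)^{1/2}$ is nonincreasing, and $\sum h_k=\infty$ by (3.5). We claim that $\sum\min\{h_k,1/k\}=\infty$. This is clear if $h_k<1/k$ eventually. Otherwise $h_l\ge1/l$ for infinitely many $l$, and for each such $l$ the terms with $l/2<k\le l$ sum to at least $\frac12$.

Since $\sum E_k<\infty$, there is therefore an infinite set $\mathcal L$ along which $E_l=o(\min\{h_l,1/l\})$. Write $\psi_l=\psi(w_l)$. By (3.2) and (3.3),

$$E_l\ge\alpha g(w_l)+\frac{\underline\mu}{\|\mathcal F\|^2+1}\min\Big\{\psi_l^2,\frac{\psi_l^4}{d_l}\Big\}. \tag{3.6}$$

When the minimum equals $\psi_l^2$, we use $E_l=o(h_l)$ and $h_l^2\le d_l/l$. When it equals $\psi_l^4/d_l$, we use $E_l=o(1/l)$. In both cases we obtain

$$l\,g(w_l)\to0\quad\text{and}\quad l\,\psi_l^4/d_l\to0\qquad(l\to\infty,\ l\in\mathcal L). \tag{3.7}$$

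Let $k\le l$, let $x$ be $z_k$ or $w_k$, and let $t$ be the stepsize used at $x$. Then $t\le2\psi(x)^2/d_k$. The expression $t\psi(x)(\psi_l-\psi(x))$ can be positive only if $\psi(x)<\psi_l$. Hence

$$t\,\psi(x)\big(\psi_l-\psi(x)\big)\le\frac{2\psi_l^4}{d_k}\le\frac{2K\psi_l^4}{d_l}.$$

Lemma 2.1 with $y=w_l$ now gives

$$S(j,l)\le\sum_{k\ge j}E_k+\alpha\,l\,g(w_l)+4K\,l\,\psi_l^4/d_l.$$

By (3.7) and Lemma 3.2, $\{u_k\}$ and $\{w_k\}$ converge in norm to a common point $u^*$. By (3.7) and lower semicontinuity, $g(u^*)=\psi(u^*)=0$. □

Condition (3.5) holds when $d_k$ is of order $k^{-p}$ with $0\le p\le1$, and even when it is of order $1/(k\log^2k)$. It also holds for $d_k=0.01k/(k+1)$. This is the choice made in the experiments of [10], although it does not tend to zero.

We turn to the converse. Let $\mu_k\equiv\mu$ and $\theta_{s,k}=0$. By a **run** we mean a sequence satisfying (3.1) with positive stepsizes that need not be given by (3.2). We list its forward steps in order:

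$$\xi_{2k-1}=u_k,\quad\xi_{2k}=w_k,\qquad t_{2k-1}=\lambda_k,\quad t_{2k}=\beta_k,\qquad\delta_{2k-1}=\delta_{2k}=d_k.$$

The **deficit** of step $i$ is

$$D_i=\mu t_i\psi(\xi_i)^2-t_i^2\big(\|B\xi_i\|^2+\delta_i\big).$$

It is positive exactly when $t_i$ is smaller than the value in (3.2).

**Lemma 3.4.** *Let $\mu\in(0,2)$. Suppose that a run for a symmetric problem satisfies, for some $L>0$,*

$$\inf_it_i>0,\qquad D_i>0\quad(i\ge1),\qquad D_i\le Lt_iD_{i-1}\quad(i\ge2).$$

*Then there are a bounded linear operator $\mathcal F':\ell^2\to\ell^2$, a symmetric closed convex set $\mathcal Q'\subset\ell^2$, and points $\zeta_i\in\ell^2$ with the following property. For the symmetric problem with data*

$$(u,\zeta)\mapsto g(u),\qquad\mathcal F\oplus\mathcal F',\qquad\mathcal Q\times\mathcal Q',$$

*Algorithm 3.1 without inertia, with the stepsizes (3.2), generates the points $(\xi_i,\zeta_i)$.*

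*Proof.* By (3.3) and Lemma 3.2(i), $\sum D_i<\infty$. Put $D_0=D_1$ and define positive numbers $\ell_i,\nu_i$ by

$$\ell_i^2=\tfrac13\min\{D_{i-1},D_i\},\qquad \nu_i^2=D_i+(\mu-1)\ell_i^2-\ell_{i+1}^2.$$

Then $\ell_{i+1}^2\le D_i/3\le\nu_i^2\le2D_i$. Take an orthonormal basis $\{f_i\}\cup\{f_i'\}$ of $\ell^2$ and set

$$\zeta_i=\ell_if_i+\sum_{j\ge i}\nu_jf_j',\qquad\Delta_i=\zeta_i-\zeta_{i+1}=\ell_if_i-\ell_{i+1}f_{i+1}+\nu_if_i'.$$

Note that $\|\Delta_i\|^2=D_i+\mu\ell_i^2$. Define

$$\mathcal F'\zeta=\Big(\frac{\langle\Delta_j,\zeta\rangle}{\ell_j\sqrt{t_j}}\Big)_{j\ge1},\qquad\mathcal Q'=\Big\{y\in\ell^2:|y_j|\le\frac{\nu_j^2}{\ell_j\sqrt{t_j}}\ \text{ for all }j\Big\}.$$

The vectors $\Delta_j$ with indices of equal parity are orthogonal, and

$$\frac{\|\Delta_j\|^2}{\ell_j^2t_j}\le\frac{3\max\{1,Lt_j\}+2}{t_j}.$$

The right side is bounded in $j$, so $\mathcal F'$ is bounded.

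Direct computation gives

$$\langle\Delta_j,\zeta_i\rangle=\begin{cases}0,&j<i-1,\\-\ell_{j+1}^2,&j=i-1,\\\nu_j^2+\ell_j^2,&j=i,\\\nu_j^2,&j>i.\end{cases}$$

Thus $\mathcal F'\zeta_i$ violates only the $i$th inequality defining $\mathcal Q'$, and it does so by $\ell_i/\sqrt{t_i}$. With $\psi',B'$ denoting the maps associated with $(\mathcal F',\mathcal Q')$, we obtain

$$\psi'(\zeta_i)^2=\ell_i^2/t_i,\qquad B'\zeta_i=\Delta_i/t_i.$$

For the product problem, formula (3.2) at $(\xi_i,\zeta_i)$ therefore returns

$$\frac{\mu\big(\psi(\xi_i)^2+\ell_i^2/t_i\big)}{\|B\xi_i\|^2+\delta_i+(D_i+\mu\ell_i^2)/t_i^2}=t_i.$$

This forward step sends $\zeta_i$ to $\zeta_{i+1}$, and the resolvent does not change the second component. The first component follows the given run. □

**Theorem 3.5.** *Let $\mu\in(0,2)$ and $\alpha>0$. Let $\{d_k\}\subset(0,1)$ be any sequence with $d_k=O(k^{-p})$ for some $p>1$. Then there are a symmetric problem in separable Hilbert spaces and a starting point for which Algorithm 3.1, with $\mu_k\equiv\mu$ and $\theta_{s,k}=0$, does not converge in norm.*

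*Proof.* Take $X,A,M,\sigma_k,x_k$ from Lemma 2.3, and fix $r$ with $1<r<(p+1)/2$.

**Step 1: a divergent run.** Let $\mathcal H_1=X\times X$ and

$$Vx=\big((I-A-M)^{1/2}x,\ M^{1/2}x\big).$$

Then $V^*V=I-A$, so $\|V\|\le1$ and $V$ is bounded below. The convex function $\varphi(u)=\frac12\|V^*u\|^2$ has the nonexpansive gradient $VV^*$. Its conjugate $\varphi^*$ is therefore $1$-strongly convex (see [3]). Hence

$$g=\alpha^{-1}\big(\varphi^*-\tfrac12\|\cdot\|^2\big)$$

is convex, lower semicontinuous and even, with $g(0)=0$. Its resolvent is $\mathcal J=(\partial\varphi^*)^{-1}=VV^*$.

Denote the second component of a point of $\mathcal H_1$ by $v$. By Lemma 2.2, choose $\mathcal F,\mathcal Q$ with $\psi^2=\|v\|^{2r}$ for $\|v\|<2$. For $0<\|v\|\le1$, a forward step that multiplies $v$ by $1-\tau$ has stepsize and deficit

$$t=\frac\tau r\|v\|^{2-2r},\qquad D=\tau\Big(\frac\mu r-\tau\Big)\|v\|^2-t^2\delta, \tag{3.8}$$

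where $\delta$ is its safeguard.

Put $w_k=Vx_k$ and define $\tau_k\in(0,1)$ by $(1-\tau_k)^2=1-\sigma_k$. Choose $\beta_k$ and $\lambda_{k+1}$ so that each of the two steps multiplies $v$ by $1-\tau_k$. This defines a run, because

$$VV^*\big((I-A-M)^{1/2}x_k,\ (1-\sigma_k)M^{1/2}x_k\big)=Vx_{k+1}.$$

Suppose for now that both steps have safeguards in $[0,k^{-p}]$. We have $\tau_k\to0$, and (2.3) gives $\tau_k=k^{o(1)}$ and $\|v\|^2=k^{-1+o(1)}$ at both steps. Since $2r-2-p<-1$, (3.8) yields

$$t=k^{r-1+o(1)},\qquad D=k^{-1+o(1)}, \tag{3.9}$$

uniformly over such safeguards. Consequently there is $k_0$ such that all steps from $w_{k_0}$ onward satisfy

$$t_i\ge1,\qquad D_i>0,\qquad D_i\le4t_iD_{i-1}. \tag{3.10}$$

**Step 2: the prescribed safeguards.** Start the run at $u_{k_0+1}$ and subtract $k_0$ from the iteration indices. Replace $(\mathcal F,\mathcal Q)$ by $(N\mathcal F,N\mathcal Q)$ and each $t_i$ by $t_i/N^2$. The points of the run do not change. The new deficits equal the old ones computed with $\delta_i/N^4$ in place of $\delta_i$.

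Choose $N$ so large that $d_k/N^4\le(k+k_0)^{-p}$ for all $k$. By (3.10), Lemma 3.4 applies with $L=4N^2$. It produces a sequence generated by Algorithm 3.1 in which the first component of $w_k$ is $Vx_{k+k_0}$. Since $V$ is bounded below, $\{w_k\}$ does not converge in norm. By Lemma 3.2(i), neither does $\{u_k\}$. □

Theorems 3.3 and 3.5 give the first row of the table in Section 1.

**Corollary 3.6.** *Fix $\alpha>0$ and $\mu_k\equiv\mu\in(0,2)$. Let $d_k\in(0,1)$ satisfy $ck^{-p}\le d_k\le c'k^{-p}$, where $p\ge0$ and $c,c'>0$. Algorithm 3.1 converges in norm for all symmetric problems, all starting points and all inertial parameters satisfying (C3) if and only if $p\le1$.*

## 4. Application to the split feasibility problem

Let $g$ be the indicator function of a nonempty closed convex set $\mathcal C=-\mathcal C$. The SVIP becomes the **symmetric split feasibility problem**

$$u^*\in\mathcal C,\qquad\mathcal Fu^*\in\mathcal Q.$$

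Here $\mathcal J=\mathcal P_{\mathcal C}$, and Algorithm 3.1 becomes [10, Algorithm 4.1]. The algorithm commutes with translations, so our positive results also apply to sets symmetric about points $\bar u$ and $\mathcal F\bar u$. This includes every consistent linear equation on a closed affine subspace.

In this class, under-relaxation can replace condition (3.5). The proof compares the iterates with one of minimal residual, as in [8].

**Theorem 4.1.** *Consider a symmetric split feasibility problem. Assume (C2) with $\bar\mu<1$, (C3), and*

$$\|\mathcal F(z_k-u_k)\|\le\tfrac12\psi(u_k)\quad\text{for all }k. \tag{4.1}$$

*Then Algorithm 3.1 converges in norm to a solution. Condition (4.1) holds in particular when there is no inertia.*

*Proof.* Apply (2.1) with $x=w_k$ and $y=u_{k+1}$, and use $\beta_k\|Bw_k\|^2\le\bar\mu\psi(w_k)^2$. This gives $\psi(u_{k+1})\ge(1-\bar\mu)\psi(w_k)$. By (4.1),

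$$\psi(z_{k+1})\ge\kappa\,\psi(w_k),\qquad\kappa=(1-\bar\mu)/2.$$

Inequality (3.6) holds for every index, and $d_k<1$, so $\psi(w_k)\to0$. Hence there are $k_0$ and an infinite set $\mathcal L$ such that

$$\psi(w_l)\le\psi(w_k)\qquad(k_0\le k\le l,\ l\in\mathcal L).$$

Indeed, if $\psi(w_l)=0$ infinitely often, take those indices. Otherwise take $k_0$ beyond the last zero, and let $\mathcal L$ consist of the indices at which a new minimum is reached.

For $k_0<k\le l\in\mathcal L$ we also have $\psi(w_l)\le\psi(z_k)/\kappa$ and $g(w_l)=0$. Lemma 2.1 therefore gives

$$S(j,l)\le\kappa^{-1}\sum_{k\ge j}E_k\qquad(j>k_0).$$

Lemma 3.2 yields norm convergence. The limit is a solution because $w_k\in\mathcal C$ and $\psi(w_k)\to0$. □

**Theorem 4.2.** *Let $\mu\in[1,2)$, and let $\{d_k\}\subset(0,1)$ satisfy $d_k=O(k^{-p})$ for some $p>1$. There are a symmetric split feasibility problem, with $\mathcal C$ a closed subspace, and a starting point for which Algorithm 3.1, with $\mu_k\equiv\mu$ and $\theta_{s,k}=0$, does not converge in norm.*

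*Proof.* Use Lemma 2.3 and fix $1<r<(p+1)/2$ as before. Put $m=1$ if $\mu=1$. Otherwise choose $1<m<\min\{\mu,r\}$. The map

$$Vx=\big((I-A-M)^{1/2}x,\ M^{1/2}x,\ A^{1/2}x\big)$$

is an isometry from $X$ into $\mathcal H_1=X^3$. Let $\mathcal C$ be its range, so that $\mathcal P_{\mathcal C}=VV^*$. Denote the last two components by $v$ and $y$. A product of two copies of Lemma 2.2 gives $\mathcal F,\mathcal Q$ with

$$\psi^2=\|v\|^{2r}+\|y\|^{2m}\qquad(\|v\|,\|y\|<2).$$

Put $w_k=Vx_k$. At this point $\|v\|^2=M_k$ and $\|y\|^2=A_k$. For large $k$, take

$$\beta_k=A_k^{1-m}/m\ge1.$$

This step sends $y$ to $0$ and multiplies $v$ by $1-\tau_k'$, where

$$\tau_k'=r\beta_kM_k^{r-1}=k^{m-r+o(1)}=o(\sigma_k).$$

Choose $\lambda_{k+1}$ so that the next step multiplies $v$ by $1-\tau_k$, where $(1-\tau_k)(1-\tau_k')=1-\sigma_k$. Then $\tau_k/\sigma_k\to1$. The projection onto $\mathcal C$ returns $Vx_{k+1}$, so we have a run.

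Let the safeguards of these two steps lie in $[0,k^{-p}]$. At the second step $y=0$, so (3.8) and (3.9) apply to it. Thus

$$\lambda_{k+1}\to\infty,\qquad D_{2k+1}=k^{-1+o(1)},\qquad D_{2k+1}/\lambda_{k+1}\le2M_k^r.$$

For the first step, with safeguard $\delta$, the inequality $m-1+r<p$ gives $\beta_k\delta=o(M_k^r)$. Hence

$$\frac{D_{2k}}{\beta_k}=(\mu-m)A_k^m+(\mu-r\tau_k')M_k^r-\beta_k\delta=(\mu-m)A_k^m+(\mu-o(1))M_k^r.$$

For large $k$, this is at least $M_k^r/2$. It is also at most $k^{-1-\varepsilon}$ for some $\varepsilon>0$, because $r>1$ and either $m>1$ or $\mu-m=0$. Therefore, for large $k$,

$$D_{2k+1}\le4\lambda_{k+1}D_{2k},\qquad 0<D_{2k}\le\beta_kD_{2k-1}.$$

This establishes (3.10), and Step 2 of the proof of Theorem 3.5 completes the argument. The constraint set of the resulting problem is the subspace $\mathcal C\times\ell^2$. □

Theorems 3.3, 4.1 and 4.2 give the second row of the table.

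**Corollary 4.3.** *Let $\mu$ and $\{d_k\}$ be as in Corollary 3.6, and let $\theta_{s,k}=0$. Algorithm 3.1 converges in norm for all symmetric split feasibility problems and all starting points if and only if $p\le1$ or $\mu<1$.*

## 5. Conclusion

On symmetric problems, a safeguard of order $1/k$ makes the multi-inertial proximal method converge in norm, without an anchor term or a regularity assumption. For every safeguard of order $k^{-p}$ with $p>1$ and every constant relaxation parameter, the method without inertia fails to converge in norm on some symmetric problem, although the fixed-step method (1.1) succeeds there.

The threshold is exact on the scale of powers of $k$. We have not determined the finer boundary between condition (3.5) and the condition $d_k=O(k^{-p})$ with $p>1$. Our positive results also leave open the case of general odd maximal monotone operators, and whether (4.1) can be removed from Theorem 4.1.
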